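# Uniqueness of the Local Non-Global Minimizer Implies Hidden Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region subproblem and the $p$-regularized subproblem are hidden convex, and each has at most one local non-global minimizer. Song, Xia and Liu showed that the first property does not imply the second. We prove an implication in the other direction. Let $h$ be a finite convex function of superquadratic growth whose sum with every quadratic has at most one local non-global minimizer. Then $h$ is the upper envelope of a one-parameter family of quadratics that touch it along nested ellipsoids. This gives an exact global optimality condition and an explicit convex reformulation. We characterize all such $h$ by the transitivity of one binary relation. Polynomial examples are necessarily radial, up to an affine change of variables and a quadratic term, but other examples can be anisotropic. Among compact feasible sets, only ellipsoids and their boundaries have the uniqueness property.

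**MSC:** 90C26, 90C46, 52A20.

## 1. Introduction

A convex program has no local non-global minimizer. A nonconvex program can be close to convex in two different senses: it may have an explicit convex reformulation (hidden convexity), or it may have very few local non-global minimizers. The trust-region subproblem

$$\min\{q(x):x^Tx\le\Delta\},\qquad q(x)=\tfrac12x^THx+c^Tx, \tag{TRS}$$

is close to convex in both senses. Its global minimizers are characterized by a semidefinite Hessian of the Lagrangian [10]. Martínez [9] proved that a quadratic has at most one local non-global minimizer on a ball or a sphere, and Wang and Xia [14] characterized that minimizer for (TRS). Hsia, Sheu and Yuan [6] obtained both properties for

$$\min\ q(x)+\tfrac{\sigma}{p}\|x\|^p,\qquad \sigma>0,\ p>2. \tag{$p$-RS}$$

In both problems the local non-global minimum is the second smallest stationary value [13]. Zeng and Pong [15] extended strong duality to convex functions of $\|x\|^2$. Ai, Zhang and Yuan [1] proved, under joint definiteness, that one general quadratic constraint allows at most two local non-global minimizers.

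Song, Xia and Liu [12] separated the two properties by joining (TRS) with a convex program:

$$\min\{q(x)+f_0(y):\ x^Tx+f_1(y)\le0,\ f_j(y)\le 0,\ j=2,\dots,k\}. \tag{TRS-C}$$

This problem is hidden convex, yet it can have arbitrarily many local non-global minimizers. They recover uniqueness in a single-constraint case under a log-concavity assumption.

In (TRS-C) the convex part depends on $x$ only through $x^Tx$. If we allow any convex dependence and eliminate $y$, we arrive at

$$\min_{x\in\mathbb R^n}\ F(x):=q(x)+h(x), \tag{QC}$$

where $h$ is the value function of the convex part. Except in Section 6, we make the following assumption.

**Assumption 1.** $n\ge2$, the function $h:\mathbb R^n\to\mathbb R$ is convex, and $h(x)/\|x\|^2\to\infty$ as $\|x\|\to\infty$.

We say that $h$ has **property (U)** if, for every quadratic $q$, (QC) has at most one local non-global minimizer.

**Question 1.1.** Does (U) imply that (QC) is hidden convex?

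**Question 1.2.** Which functions $h$ have (U)? Must they come from (TRS-C)?

The works above assume a ball, or another quadric, from the start. We know of no earlier result that derives such a structure from uniqueness.

We answer Question 1.1 positively, assuming neither smoothness nor symmetry. For Question 1.2, we show that (U) holds if and only if $h$ is differentiable and the relation

$$h(y)-h(x)\le\tfrac12\big(\nabla h(x)+\nabla h(y)\big)^T(y-x)$$

between points $x$ and $y$ is transitive. If $h$ is a polynomial, this forces (QC) to be an instance of (TRS-C) in suitable coordinates. In general it does not: there is a function with (U) that grows like $|x_i|^{p_i}$ on the $i$-th axis, for any exponents $p_i>2$.

Section 2 derives a global optimality condition from (U). Section 3 contains the characterization and the convex reformulation. Section 4 gives a differential test in the smooth case. Section 5 treats polynomials, norms and the anisotropic example. Section 6 proves the converse of Martínez's theorem for compact feasible sets, and Section 7 concludes.

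**Notations.** A *quadratic* is a polynomial of degree at most two. It is *tangent* to $h$ at $x$ if it has the same value and gradient there. For a symmetric matrix $G$, we write $G[v]=v^TGv$, and $\lambda_i(G)$ is the $i$-th smallest eigenvalue. The polar form of a quadratic $D$ is
$$D\langle x,y\rangle=D(x)+\tfrac12\nabla D(x)^T(y-x),$$
which is symmetric in $x$ and $y$. Ellipsoids are solid. A dot denotes differentiation in $t$.

## 2. Global Optimality Condition

In this section we show that (U) provides a substitute for the Lagrange multiplier. We mostly use (U) through the following lemma. It is in the spirit of Banchoff's two-piece property [2] and Kuiper's top-set argument (see [3]).

**Lemma 1.** *Let $K\subseteq\mathbb R^n$ be closed, and let $f:K\to\mathbb R$ be continuous with $f(x)/\|x\|^2\to\infty$ as $\|x\|\to\infty$ in $K$. Suppose that $q+f$ has at most one local non-global minimizer on $K$ for every quadratic $q$. Let $P$ be a quadratic that is nonnegative on $K$, and put $Z=\{x\in K:P(x)=0\}$. Then $\{x\in Z:f(x)<Q(x)\}$ has at most two connected components for every quadratic $Q$.*

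*Proof.* Otherwise the set splits into three nonempty relatively open parts. For small $\delta>0$, the set $\{x\in Z:f-Q+\delta\le0\}$ is then a union of three disjoint nonempty compact sets $S_i$. Choose disjoint open neighborhoods $V_i\supseteq S_i$, and put
$$f_N=f-Q+\delta+NP-1/N .$$
The compact sets $\{x\in K:f_N\le0\}$ decrease to $\bigcup S_i$ as $N\to\infty$. Fix $N$ so large that this set lies in $\bigcup V_i$, and let $K_i$ be its part in $V_i$.

Each $K_i$ is compact and contains a point with $f_N<0$. Hence, for small $\ell\in\mathbb R^n$, the function $f_N+\ell^Tx$ attains its minimum over $K_i$ at a point with $f_N<0$. That point is a local minimizer on $K$.

Every global minimizer is a supergradient of the finite concave function $\ell\mapsto\min_K(f_N+\ell^Tx)$. The global minimizer is therefore unique for almost every $\ell$. For such a small $\ell$, at least two of the three local minimizers are non-global, a contradiction. □

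Until Section 6 we take $K=\mathbb R^n$ and $f=h$, and $P$ is the squared distance to a line or a plane.

**Lemma 2.** *If $h$ has (U), then $h$ is continuously differentiable.*

*Proof.* By convexity, it suffices to exclude a kink in the restriction $u$ of $h$ to a line. If there is one, we may subtract an affine function and assume that $u(0)=0$ and $u(s)\ge\gamma|s|$ with $\gamma>0$. Take $N>\max\{u(1),u(-1)\}$. For small $\delta>0$, the function $u(s)-Ns^2-\delta$ is negative at $-1,0,1$ and positive at $\pm\gamma/(2N)$. This contradicts Lemma 1. □

For differentiable $h$, define
$$k_{x,v}(s)=\frac{h(x+sv)-h(x)-s\nabla h(x)^Tv}{s^2},\qquad \kappa_x(v)=\inf_{s\ne0}k_{x,v}(s)\ge0,$$
$$m_x(x+v)=h(x)+\nabla h(x)^Tv+\kappa_x(v).$$
On each line through $x$, the function $m_x$ is the greatest quadratic minorant of $h$ that equals $h$ at $x$. The key fact is that these one-dimensional minorants fit together.

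**Lemma 3.** *If $h$ has (U), then every $m_x$ is a quadratic. Moreover, $m_x(y)=h(y)$ implies $m_y=m_x$.*

*Proof.* We may assume $x=0$, $h(0)=0$ and $\nabla h(0)=0$. Write $\kappa=\kappa_0$, and note that $\kappa(av)=a^2\kappa(v)$. For linearly independent $v,w$, put
$$f_\beta(r,s)=h(rv+sw)-\kappa(v)r^2-\kappa(w)s^2-\beta rs .$$
This function is nonnegative on both axes.

Suppose that $f_\beta$ takes negative values both on $\{rs>0\}$ and on $\{rs<0\}$. Then it does so in two adjacent quadrants, say the two with $s>0$. For small $\eta>0$, the function $f_\beta+\eta s$ still takes negative values in both. It is also negative at $(0,-\delta)$ for small $\delta>0$, because $\nabla f_\beta(0)=0$. It is nonnegative on the $r$-axis and on the upper half of the $s$-axis, which separate these three regions. This contradicts Lemma 1.

Since $\beta$ was arbitrary,
$$\sup_{rs<0}\frac{f_0(r,s)}{rs}\le\inf_{rs>0}\frac{f_0(r,s)}{rs}.$$
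For $\beta$ between these two numbers, $f_\beta\ge0$ everywhere. Thus $\kappa(v\pm w)\ge\kappa(v)+\kappa(w)\pm\beta$, and so
$$\kappa(v+w)+\kappa(v-w)\ge2\kappa(v)+2\kappa(w).$$
Applying this to the pair $v+w$, $v-w$ gives the reverse inequality. For dependent vectors, equality follows from homogeneity.

So $\kappa$ satisfies the parallelogram law. By the argument of Jordan and von Neumann [8], $B(v,w)=\frac14(\kappa(v+w)-\kappa(v-w))$ is symmetric and biadditive. It is bilinear because $|B(av,w)|\le\frac12(a^2\kappa(v)+\kappa(w))$ is locally bounded in $a$. Hence $\kappa$ is a quadratic form.

Finally, if $m_x(y)=h(y)$, then $m_x\le m_y$ by maximality of $m_y$. This gives $m_y(x)=h(x)$, and therefore $m_y\le m_x$. □

Write $\Gamma(x)=\nabla^2m_x$.

**Theorem 1.** *Suppose $h$ has (U). Then $x_*$ is a global minimizer of (QC) if and only if*
$$Hx_*+c+\nabla h(x_*)=0,\qquad H+\Gamma(x_*)\succeq0 .$$

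*Proof.* If the conditions hold, then $F\ge q+m_{x_*}\ge F(x_*)$. Conversely, let $x_*$ be a global minimizer. It is stationary, and $F(x_*)-q$ is a quadratic minorant of $h$ that equals $h$ at $x_*$. Hence $q+m_{x_*}\ge F(x_*)$, which forces $H+\Gamma(x_*)\succeq0$. □

**Remark 1.** For ($p$-RS), $\Gamma(x)=\sigma\|x\|^{p-2}I$, and Theorem 1 is the condition of [6].

## 3. Uniqueness of the Local Non-Global Minimizer: General Case

In this section we characterize (U). For differentiable $h$, define the error of the trapezoidal rule
$$T(x,y)=h(y)-h(x)-\tfrac12\big(\nabla h(x)+\nabla h(y)\big)^T(y-x).$$
It is continuous and antisymmetric, and it does not change when a quadratic is added to $h$. Direct calculation gives

$$T(x,y)=F(y)-F(x)\quad\text{if }\nabla F(x)=\nabla F(y)=0, \tag{1}$$

$$T(x,y)=(Q-P)\langle x,y\rangle\quad\text{if }P,Q\text{ are tangent to }h\text{ at }x,y\text{ respectively}, \tag{2}$$

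$$k_{x,v}'(s)=-2T(x,x+sv)/s^3 . \tag{3}$$

Identities of type (1) underlie the comparisons of stationary values in [4, 13]. From now on, $k_{x,v}$ is considered for $s>0$ and $v\neq0$. It tends to $\infty$ as $s\to\infty$.

We write $x\sqsubseteq y$, $x\sqsubset y$ and $x\sim y$ when $T(x,y)\le0$, $T(x,y)<0$ and $T(x,y)=0$, respectively. Under (U), Lemma 3 shows that the compact *contact sets* $C(x)=\{y:m_x(y)=h(y)\}$ partition $\mathbb R^n$.

**Lemma 4.** *If $h$ has (U), then $x\sim y$ if and only if $y\in C(x)$.*

*Proof.* The "if" part follows from (2). Let $x\sim y$ with $x\ne y$. Choose affine coordinates $(s,w)\in\mathbb R\times\mathbb R^{n-1}$ with $x=(0,0)$ and $y=(1,0)$. Since $T(x,y)=0$, there is a quadratic $Q(s)$ such that $u(s)=h(s,0)-Q(s)$ and $u'(s)$ vanish at $0$ and $1$.

If $u\ge0$ on $\mathbb R$, then $m_x\ge Q$ on this line, so $y\in C(x)$. Suppose instead that $u(s_0)<0$ for some $s_0$. Below, $\eta>0$ is small.

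First, $u\ge0$ on $[0,1]$. Otherwise $u+\eta s(1-s)$, which vanishes at $0$ and $1$, would take negative values in each of $(-\infty,0)$, $(0,1)$ and $(1,\infty)$, contrary to Lemma 1. In particular, $s_0\notin[0,1]$.

Second, $u=0$ on $[0,1]$. If $u(s_1)>0$ with $s_1\in(0,1)$, then $u-\eta s(1-s)$ is nonnegative at $0,s_1,1$. It is negative just right of $0$, just left of $1$, and at $s_0$. This again contradicts Lemma 1.

Third, each $g_j(s)=\partial h(s,0)/\partial w_j$ is affine on $[0,1]$. If not, there is an affine function $a$ such that $g_j-a$ has strictly alternating signs at three points $s_1<s_2<s_3$ of $[0,1]$. It then has zeros $\sigma_1\in(s_1,s_2)$ and $\sigma_2\in(s_2,s_3)$. On the $(s,w_j)$-plane, consider $h-Q(s)-a(s)w_j$. By convexity in $w_j$, it is nonnegative on the lines $s=\sigma_1$ and $s=\sigma_2$. It takes negative values on each line $s=s_i$. This contradicts Lemma 1.

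So $\nabla_wh(s,0)$ agrees on $[0,1]$ with an affine map $a(s)$. By convexity in $w$, the function $h-Q(s)-a(s)^Tw$ is nonnegative on the slab $0\le s\le1$. It vanishes on the segment $[x,y]$ and is negative at $(s_0,0)$. Every point of the open segment is thus a local non-global minimizer, contrary to (U). □

**Lemma 5.** *If $h$ has (U), then $\sqsubseteq$ is transitive.*

*Proof.* We claim that $O(x)=\{y:x\sqsubset y\}$ is the unbounded component of $\mathbb R^n\setminus C(x)$. That component is unique because $n\ge2$.

By Lemma 4, $T(x,\cdot)$ has constant sign on each component. On the unbounded one the sign is negative, by (3) and $k_{x,v}\to\infty$. Conversely, let $y\in O(x)$ and $k=k_{x,y-x}$, so that $k'(1)>0$. By (3) and Lemma 4, $k$ equals its lower bound $\kappa_x(y-x)$ at every critical point. Hence $k'$ has no first zero in $(1,\infty)$. The ray beyond $y$ therefore avoids $C(x)$, which proves the claim. In particular, $O(x)$ depends only on $C(x)$.

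Now let $x\sqsubseteq y\sqsubseteq z$. For each $y'\in C(y)$ we have $z\in O(y)\cup C(y)=O(y')\cup C(y')$, so $y'\notin O(z)$. Thus $O(z)$ is an unbounded connected set that avoids $C(y)$, and $O(z)\subseteq O(y)$. Since $x\notin O(y)$, we get $x\notin O(z)$, that is, $x\sqsubseteq z$. □

Next we show that transitivity alone produces ellipsoids.

**Theorem 2.** *Suppose $h$ is differentiable and $\sqsubseteq$ is transitive. Then there are an open interval $J$ and a differentiable curve of quadratics $(Q_t)_{t\in J}$, with Hessians $G_t$, such that:*

*(a) $\dot G_t\succ0$, and the sets $E_t=\{\dot Q_t\le0\}$ are $n$-dimensional ellipsoids that vary continuously, with $E_s\subset\operatorname{int}E_t$ for $s<t$;*

*(b) the classes of $\sim$ are the lowest class $C_*=\bigcap_tE_t$ and the boundaries $C_t=\partial E_t$, which are ordered by $t$;*

*(c) $Q_t\le h$, with equality exactly on $C_t$;*

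*(d) $h=\sup_tQ_t$, and $\lambda_1(G_t)\to\infty$ as $t\to\sup J$.*

*Proof.* Let $[x]$ be the class of $x$, and let $L(x)=\{y:y\sqsubseteq x\}$. Call $x$ *minimal* if there is no $y\sqsubset x$.

*Step 1: a non-minimal class has a unique tangent quadratic.* Let $y\sqsubset x$. For all $v$ near $y-x$ we have $k_{x,v}'(1)<0$, so $k_{x,v}$ has a critical point. By (3), this gives a point of $[x]$ on each of these rays. Hence $[x]$ affinely spans $\mathbb R^n$, and at most one quadratic is tangent to $h$ on all of $[x]$.

For existence, normalize $x=0$, $h(0)=0$ and $\nabla h(0)=0$. For $y,z\in[x]$, the equations $T(0,y)=T(0,z)=T(y,z)=0$ give
$$h(y)=\tfrac12\nabla h(y)^Ty,\qquad\nabla h(y)^Tz=\nabla h(z)^Ty .$$
Take a basis $y_1,\dots,y_n\in[x]$ and define $G$ by $Gy_i=\nabla h(y_i)$. The second identity shows that $G$ is symmetric and that $\nabla h(y)=Gy$ on $[x]$. By the first, $\frac12G[\cdot]$ is tangent to $h$ on $[x]$. In the original coordinates, call this quadratic $Q^x$.

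*Step 2: the shape of the classes.* For non-minimal $x$, the only possible critical value of $k_{x,v}$ is $\frac12\nabla^2Q^x[v]$. Hence $k_{x,v}$ is constant between any two critical points. If $k_{x,v}'(1)<0$, there is a critical point beyond $1$, and so there is none in $(0,1]$. In that case $k_{x,v}$ attains its minimum at a critical point. We conclude:

$$\text{if }y\sqsubset x,\text{ then }w\sqsubset x\text{ for all }w\in(x,y],\text{ and }Q^x\le h\text{ on the ray from }x\text{ through }y. \tag{4}$$

No point $w$ of a segment $(y,z)$ satisfies both $y\sqsubset w$ and $z\sqsubset w$. Indeed, a nearby point $w'$ of the segment would satisfy the same relations, and (4) would give both $w'\sqsubset w$ and $w\sqsubset w'$. It follows that every $L(x)$ is convex.

Each $L(x)$ is closed, and by (3) it contains no ray from $x$. So it is compact. These sets are nested, and their intersection $C_*$, the class of minimal points, is nonempty, compact and convex.

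Let $x$ be non-minimal and fix $y\sqsubset x$. The set of points $\sqsubset x$ is open, so $y\in\operatorname{int}L(x)$ and $\partial L(x)\subseteq[x]$. Every point of $\mathbb R^n$ lies on a ray that starts on $\partial L(x)$ and passes through $y$. Every interior point of $L(x)$ lies on a segment $(x',y]$ with $x'\in\partial L(x)$. By (4), therefore, $Q^x\le h$ and $[x]=\partial L(x)$. By (2), equality $Q^x=h$ holds only on $[x]$.

*Step 3: the parameter.* Let $x\sqsubset y$ be non-minimal. Then $L(x)\subset\operatorname{int}L(y)$, and $Q^y-Q^x$ is negative on $\partial L(x)$ and positive on $\partial L(y)$. Restricting to lines through an interior point of $L(x)$ shows that $\nabla^2Q^y\succ\nabla^2Q^x$.

Next let $x_j\to x$ with $x$ non-minimal, and place the origin in $C_*$. For $0<\varepsilon<1$, the function $T(x,\cdot)$ is positive on the compact set $(1-\varepsilon)L(x)$ and negative on $(1+\varepsilon)\partial L(x)$. The same holds for $T(x_j,\cdot)$ when $j$ is large, so
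$$(1-\varepsilon)L(x)\subseteq L(x_j)\subseteq(1+\varepsilon)L(x).$$
Thus $\partial L(x_j)\to\partial L(x)$. A quadratic depends continuously on its values and gradients at $n+1$ affinely independent points, so $Q^{x_j}\to Q^x$.

The part of a ray from the origin outside $C_*$ is an open half-line. It meets each non-minimal class once, in increasing order. Along it, $t=\operatorname{tr}\nabla^2Q^x$ is continuous and strictly increasing. Let $J$ be its range, and put $Q_t=Q^x$, $E_t=L(x)$ and $C_t=[x]$. These depend continuously on $t$, and (b) and (c) hold.

*Step 4: the ellipsoids.* For $t'\ne t$, put $D=(Q_{t'}-Q_t)/(t'-t)$. Its Hessian is positive definite with trace one, and $D$ has opposite signs on $C_t$ and $C_{t'}$. Fix a norm on the space of quadratics. As $t'\to t$, every cluster point $\bar D$ of $D/\|D\|$ is a nonzero convex quadratic that vanishes on $C_t$.

If $\bar D$ were affine in some direction, it would vanish on all chords of $E_t$ in that direction, and hence identically. So $\bar D$ is strictly convex, and $E_t=\{\bar D\le0\}$ is an ellipsoid. This determines $\bar D$ up to a positive factor. Since the trace is normalized, $D$ itself converges. This proves differentiability and (a).

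*Step 5: proof of (d).* Outside $C_*$, the identity $h=\sup_tQ_t$ follows from (c). Let $z\in C_*$. A fixed line through $z$ meets $C_*$ in a segment $[a,b]$, possibly a point, and meets $E_t$ in $[a_t,b_t]$. We have $a_t\to a$ and $b_t\to b$ as $t\to\inf J$.

Along this line, the derivative of $Q_t$ is the affine interpolant of the derivative of $h$ at $a_t$ and $b_t$. The derivative of $h$ is continuous, and it is affine on $[a,b]$ by (3). So the two derivatives differ by $o(1)$ on $[a_t,b_t]$, and $Q_t(z)\to h(z)$.

Finally, fix $N$. As $t\to\sup J$, the surfaces $C_t$ leave every compact set. Eventually $Q_t-h(z)-N\|\cdot-z\|^2$ is positive on $C_t$, while it is negative at $z$. Hence $G_t\succeq2NI$. □

We can now answer the first part of Question 1.2.

**Theorem 3.** *The function $h$ has (U) if and only if it is differentiable and $\sqsubseteq$ is transitive. In this case, a local non-global minimizer of (QC) has a strictly smaller value than every other non-global stationary point.*

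*Proof.* Necessity is given by Lemmas 2 and 5. For sufficiency, apply Theorem 2 and put $M_t=H+G_t$. By (c), a stationary point in $C_t$ is a global minimizer if $M_t\succeq0$.

Let $a$ be a local non-global minimizer. If $a\in C_*$, then
$$\frac{F(a+sv)-F(a)}{s^2}=k_{a,v}(s)+\tfrac12H[v]$$
is nondecreasing by (3) and nonnegative for small $s$. This would make $a$ global. Hence $a\in C_\alpha$ for some $\alpha$, and $\lambda_1(M_\alpha)<0$.

Let $W$ be the tangent space of $C_\alpha$ at $a$, and let $0\ne w\in W$. For $v\notin W$, the line $a+\mathbb Rv$ meets $C_\alpha$ in a second point $a+s(v)v$, where
$$F(a+s(v)v)-F(a)=\tfrac12s(v)^2M_\alpha[v].$$
Since $s(v)\to0$ as $v\to w$, we get $M_\alpha[v]\ge0$ for all $v$ near $w$. If $M_\alpha[w]=0$, then $w$ is a local minimizer of this quadratic form, which forces $M_\alpha\succeq0$. So $M_\alpha$ is positive definite on $W$, and $\lambda_2(M_\alpha)>0$.

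Suppose $b\ne a$ is a non-global stationary point with $a\sqsubseteq b$, say $b\in C_\beta$ with $\beta\ge\alpha$. Then $\lambda_1(M_\beta)<0$. By monotonicity,
$$\lambda_1(M_t)<0<\lambda_2(M_t)\qquad(\alpha\le t\le\beta).$$
So $q+Q_t$ has a unique stationary point $x(t)$. Its value $e(t)=(q+Q_t)(x(t))$ satisfies $\dot e(t)=\dot Q_t(x(t))$. Since $x(\alpha)=a$ and $x(\beta)=b$, we have $\beta>\alpha$. By (1), $e(\beta)<e(\alpha)$.

Choose $v$ with $M_\alpha[v]<0$. Then $v\notin W$, so for $t$ near $\alpha$ the line $x(t)+\mathbb Rv$ meets $C_t$ at a point $y_t$ near $a$. As $M_t[v]<0$ for such $t$,
$$e(\alpha)=F(a)\le F(y_t)=(q+Q_t)(y_t)\le e(t).$$
Therefore $e$ attains its maximum over $[\alpha,\beta]$ at an interior point $t$. There $\dot e(t)=0$, which means $x(t)\in C_t$. So $x(t)$ is stationary for $F$, and $F(x(t))=e(t)\ge F(a)$. This contradicts (1), because $a\sqsubset x(t)$.

Thus every other non-global stationary point $b$ satisfies $b\sqsubset a$, that is, $F(b)>F(a)$. Two distinct local non-global minimizers cannot both have this property. □

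The following corollary answers Question 1.1.

**Corollary 1.** *Suppose $h$ has (U). Then either $F$ is convex, or there is a unique $\theta\in J$ with $\lambda_1(H+G_\theta)=0$. In the second case,*
$$\hat F(x)=\begin{cases}q(x)+Q_\theta(x),&x\in E_\theta,\\ q(x)+h(x),&x\notin E_\theta\end{cases}$$
*is the convex envelope of $F$. A minimizer of $\hat F$ either solves (QC), or does so after being moved to $C_\theta$ along a null vector of $H+G_\theta$.*

*Proof.* If $H+G_t\succeq0$ for all $t$, then $F=\sup_t(q+Q_t)$ is convex. Otherwise $\theta$ exists and is unique, by Theorem 2(a) and (d).

For $t>\theta$, the convex quadratic $Q_t-Q_\theta$ is negative on $C_\theta$, and hence on $E_\theta$. It follows that $\hat F=\sup_{t\ge\theta}(q+Q_t)$, which is a convex minorant of $F$. On each chord of $E_\theta$ parallel to a null vector, $\hat F$ is affine and equals $F$ at both ends. The remaining assertions follow. □

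**Remark 2.** For (TRS-C), $G_\theta=-\lambda_1(H)I$. This is the eigenvalue shift that convexifies (TRS) in [5] and (TRS-C) in [12].

## 4. Uniqueness of the Local Non-Global Minimizer: Smooth Case

Theorem 2 reduces the search for functions with (U) to curves of quadratics. In this section we test such a curve by a local computation.

**Assumption 2.** The function $h$ is differentiable, and $(Q_t)$ is a $C^3$ curve of quadratics on an open interval, with $\dot G_t\succ0$. The ellipsoids $E_t=\{\dot Q_t\le0\}$ contain a point $o$ in their interiors and satisfy $E_s\subset\operatorname{int}E_t$ for $s<t$. Their boundaries $C_t$ cover $\mathbb R^n\setminus\{o\}$, and $Q_t$ is tangent to $h$ on $C_t$.

Write $Q_t(x)=z^TA_tz$ with $z=(x,1)$ and $A_t$ symmetric. Then $\dot A_t$ has $n$ positive eigenvalues and one negative eigenvalue. For $x\in C_t$, define
$$S_t(x)=z^T\Big(\dddot A_t-\tfrac32\ddot A_t\dot A_t^{-1}\ddot A_t\Big)z .$$
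The matrix in parentheses is a form of the matrix Schwarzian derivative; see [11].

**Theorem 4.** *Under Assumption 2, if $h$ has (U), then $S_t\ge0$ on $C_t$ for all $t$. Conversely, if $S_t>0$ on $C_t$ for all $t$, then $h$ has (U).*

*Proof.* Fix $x\in C_t$. Call $w\in\mathbb R^n$ *admissible* if $\ddot Q_t(x)+\nabla\dot Q_t(x)^Tw=0$, and put
$$\Phi(w)=\dddot Q_t(x)+3\nabla\ddot Q_t(x)^Tw+3\dot G_t[w].$$
With $u=(w,0)+\frac12\dot A^{-1}\ddot Az$, we have $\Phi(w)=S_t(x)+6\dot A[u]$, and admissibility reads $z^T\dot Au=0$. Since $\dot A[z]=0$, the signature of $\dot A$ gives $\dot A[u]\ge0$. Equality holds for the $w$ that makes $u$ a multiple of $z$. Therefore

$$S_t(x)=\min\{\Phi(w):w\text{ admissible}\}. \tag{5}$$

*Necessity.* By the implicit function theorem, each admissible $w$ is the velocity at $x$ of a $C^2$ curve $x(r)\in C_r$. Let $z(r)=(x(r),1)$. By (2) and Taylor expansion,
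$$T\big(x(t-\varepsilon),x(t+\varepsilon)\big)=\varepsilon^3\big(2z^T\dot A\ddot z-2\dot A[\dot z]+\tfrac13\dddot A[z]\big)+o(\varepsilon^3).$$
Differentiating $\dot A[z]=0$ twice gives
$$\dddot A[z]+4z^T\ddot A\dot z+2\dot A[\dot z]+2z^T\dot A\ddot z=0.$$
So the coefficient of $\varepsilon^3$ is $-\frac23\Phi(w)$.

For $y\in C_{t+\varepsilon}$, the set $L(y)$ contains $C_{t+\varepsilon}$ by (2). Under (U) it is convex, so it contains $E_{t+\varepsilon}$. Hence the value of $T$ above is nonpositive, and $\Phi(w)\ge0$.

*Sufficiency.* Let $\alpha<\beta$ and $D=Q_\beta-Q_\alpha$. We show that $D\langle x,y\rangle<0$ for all $x\in E_\alpha$ and $y\in E_\beta$.

The quadratic $D=\int_\alpha^\beta\dot Q_t\,dt$ is strictly convex and negative at $o$. Since $S_t$ is affinely invariant, we may assume $D=\frac12\|\cdot\|^2-\gamma$ with $\gamma>0$. Then $D\langle x,y\rangle=\frac12x^Ty-\gamma$, and only the case $x^Ty>0$ needs proof. As in the BFGS update, the matrix
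$$R=\frac{xx^T}{x^Tx}-\frac{yy^T}{x^Ty}$$
satisfies $R\prec I$ and $Rx=x-y$. For $\sigma\in[0,1]$ and $t\in[\alpha,\beta]$, define $\xi(t)$ by
$$\xi=x-\sigma Rx+\sigma Rp,\qquad p=\nabla(Q_\beta-Q_t)(\xi).$$
This linear system is nonsingular, because $\sigma R\prec I$ and $B_t=G_\beta-G_t$ satisfies $0\preceq B_t\preceq I$. We have $\xi(\alpha)=x$ and $\xi(\beta)=(1-\sigma)x+\sigma y$. Put $g_\sigma(t)=\dot Q_t(\xi(t))$.

Differentiation gives
$$\dot p=-\nabla\dot Q_t+B_t\dot\xi,\qquad\ddot p=-\nabla\ddot Q_t-2\dot G_t\dot\xi+B_t\ddot\xi .$$
Since $R$ is symmetric, $\dot p^T\ddot\xi=\ddot p^T\dot\xi$. This says that $\nabla\dot Q_t^T\ddot\xi=\nabla\ddot Q_t^T\dot\xi+2\dot G_t[\dot\xi]$, and hence
$$\ddot g_\sigma=\dddot Q_t+3\nabla\ddot Q_t^T\dot\xi+3\dot G_t[\dot\xi].$$
By (5),

$$g_\sigma(t)=\dot g_\sigma(t)=0\quad\Longrightarrow\quad\ddot g_\sigma(t)>0. \tag{6}$$

First let $x\in\operatorname{int}E_\alpha$ and $y\in\operatorname{int}E_\beta$. Then $g_0<0$ on $[\alpha,\beta]$, and every $g_\sigma$ is negative at both endpoints. At a least $\sigma$ with $\max g_\sigma=0$, the maximum would be interior, contradicting (6). So $g_1<0$.

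By continuity, $g_1\le0$ also when $x$ or $y$ is a boundary point, and (6) excludes $g_1\equiv0$. For $\sigma=1$, the function
$$(Q_\beta-Q_t)\langle\xi,y\rangle=(Q_\beta-Q_t)(\xi)-\tfrac12R[p]$$
has derivative $-g_1$. Hence $D\langle x,y\rangle=\int_\alpha^\beta g_1\,dt<0$.

By (2), points of one surface $C_t$ are equivalent, and different surfaces are strictly ordered by $t$. It remains to show that $o\sqsubset y$ for $y\ne o$. Let $d$ be the derivative of $h$ along the segment from $o$ to $y$. On every closed subsegment of $(o,y]$, the integral of $d$ is strictly below its trapezoidal value. So $d$ is convex, since otherwise it would lie above one of its chords on a whole subsegment, and $d$ is not affine. Thus $T(o,y)<0$. The relation $\sqsubseteq$ is transitive, and Theorem 3 applies. □

**Remark 3.** In the single-constraint model of [12, Section 5], take the multiplier as the parameter $t$. Then $\dot Q_t=\frac12(\|x\|^2-\psi(t))$, with $\psi$ as defined there, and
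$$S_t=\frac{3\psi'^2-2\psi\psi''}{4\psi}.$$
The log-concavity hypothesis of [12, Theorem 7] reads $\psi\psi''\le\psi'^2$. Since $\psi'>0$ in that model, it implies $S_t>0$.

## 5. Uniqueness of the Local Non-Global Minimizer: Polynomial and Anisotropic Cases

In this section we answer the second part of Question 1.2. For polynomials, the coupling chosen in [12] is the only possible one.

**Theorem 5.** *Let $h$ be a polynomial with (U). After an affine change of variables,*
$$h(x)=Q(x)+\rho(x^Tx),$$
*where $Q$ is a quadratic and $\rho$ is a polynomial that is convex and nondecreasing on $[0,\infty)$. Thus (QC) becomes $\min\{(q+Q)(x)+\rho(y):x^Tx-y\le0\}$.*

*Proof.* Take the curve of Theorem 2. A polynomial that vanishes on $C_t$ is divisible by $\dot Q_t$. Hence $h-Q_t$ and its gradient vanish on the complex quadric $\hat C_t=\{\zeta\in\mathbb C^n:\dot Q_t(\zeta)=0\}$.

These quadrics are pairwise disjoint. Indeed, let $\zeta\in\hat C_s\cap\hat C_t$ with $s<t$. Then $D=Q_t-Q_s$ satisfies $D(\zeta)=0$ and $\nabla D(\zeta)=0$. Since $\nabla^2D\succ0$, the point $\zeta$ is the real minimizer of $D$. This is impossible, because $D<0$ on $C_s$.

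Fix $s$, and choose coordinates in which $C_s$ is the unit sphere. Suppose some $\dot Q_t$ is not constant on $C_s$. On some great circle $u\cos\phi+v\sin\phi$, it is then a nonconstant real trigonometric polynomial in $\phi$. Such a polynomial has a complex zero, which gives a point of $\hat C_s\cap\hat C_t$, a contradiction.

So every $\dot Q_t$ is an affine function of $x^Tx$, and by integration so is every $Q_t-Q_s$. Therefore
$$h-Q_s=\sup_t(Q_t-Q_s)=\rho(x^Tx)$$
with $\rho$ convex on $[0,\infty)$. As $\rho(r^2)$ is an even polynomial in $r$, $\rho$ is a polynomial. Moving a multiple of $x^Tx$ from the quadratic part into $\rho$ makes $\rho$ nondecreasing. □

**Corollary 2.**

*(i) Let $P$ be a cubic form and $\sigma>0$. The function $q+P+\sigma\|\cdot\|^4$ has at most one local non-global minimizer for every quadratic $q$ if and only if $P(x)=(b^Tx)\|x\|^2$ for some $b$.*

*(ii) Let $\nu$ be a norm and $p>2$. Then $\nu^p$ has (U) if and only if $\nu$ comes from an inner product.*

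*Proof.* In both cases, sufficiency follows from the result of [6] for ($p$-RS) by an affine change of variables.

(i) Adding a large multiple of $\|x\|^2$ makes $P+\sigma\|\cdot\|^4$ convex, so Theorem 5 applies. Comparing terms of degree four shows that $P+\sigma\|\cdot\|^4$ equals $\sigma\|\cdot-a\|^4$ plus a quadratic, for some $a$. Now compare cubic terms.

(ii) Since $h=\nu^p$ is even, $x\sim-x$ for all $x$. So $C_t$ is symmetric, and its unique tangent quadratic is even, say $Q_t=\frac12G_t[\cdot]-\gamma$. On $C_t$, Euler's identity gives $p\,h(x)=G_t[x]=2h(x)+2\gamma$. Hence $\nu$ is constant on the boundary of a centered ellipsoid. □

Theorem 5 does not extend beyond polynomials.

**Example 1 (an anisotropic regularizer with property (U)).** Let $p_1,\dots,p_n>2$ and $\alpha_i=1-2/p_i\in(0,1)$. Define
$$h(x)=\max_{t\ge0}Q_t(x),\qquad Q_t(x)=\sum_{i=1}^nt^{\alpha_i}x_i^2-t .$$
This function satisfies Assumption 1. On the $i$-th axis it is a positive multiple of $|x_i|^{p_i}$. The maximizer $\tau(x)$ is unique, so $h$ is differentiable and $Q_{\tau(x)}$ is tangent to $h$ at $x$. We have $\tau(0)=0$. For $x\ne0$, $\tau(x)$ is the positive root of $\sum_i\alpha_i\tau^{\alpha_i}x_i^2=\tau$.

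Let $s=\tau(x)$ and $t=\tau(y)$. By (2),
$$T(x,y)=\sum_i(t^{\alpha_i}-s^{\alpha_i})x_iy_i-(t-s).$$
This is zero if $s=t$ and negative if $0=s<t$. If $0<s<t$, write $t/s=e^{2\omega}$. Then $t-s=2\sqrt{st}\,\sinh\omega$, and
$$0<t^{\alpha_i}-s^{\alpha_i}=2(st)^{\alpha_i/2}\sinh(\alpha_i\omega)<2\alpha_i(st)^{\alpha_i/2}\sinh\omega .$$
The Cauchy–Schwarz inequality gives $\sum_i\alpha_i(st)^{\alpha_i/2}|x_iy_i|\le\sqrt{st}$. Hence $T(x,y)<0$.

So $x\sqsubseteq y$ exactly when $\tau(x)\le\tau(y)$, and $h$ has (U) by Theorem 3. The matrix $H$ need not be diagonal. If the exponents are not all equal, the classes are not homothetic, so $h$ is not a quadratic plus a radial function in any affine coordinates. For instance, $(p_1,p_2)=(3,6)$ gives
$$h(x)=\tfrac1{27}\Big(2x_2^6+9x_1^2x_2^2+2\big(x_2^4+3x_1^2\big)^{3/2}\Big).$$

By contrast, the separable regularizer $\sum_i|x_i|^{p_i}$ does not have (U). After subtracting $\|x\|^2$ it has $2^n$ isolated global minimizers, which Lemma 1 would forbid.

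## 6. Uniqueness of the Local Non-Global Minimizer: Constrained Case

Finally, we replace the regularizer by a feasible set, which need not be convex.

**Theorem 6.** *Let $K\subset\mathbb R^n$ be nonempty and compact. Every quadratic has at most one local non-global minimizer on $K$ if and only if, within its affine hull, $K$ is an ellipsoid (possibly a point) or the boundary of an ellipsoid.*

*Proof.* Sufficiency is Martínez's theorem [9] after an affine change of variables. It is trivial in dimension at most one.

For necessity, we may assume that $K$ affinely spans $\mathbb R^n$ with $n\ge1$, and that the ellipsoid of least volume containing $K$ is the unit ball. By John's theorem [7], the intersection $Y$ of $K$ with the unit sphere affinely spans $\mathbb R^n$. We apply Lemma 1 with $f=0$.

We claim that a circle on the sphere that contains three points of $Y$ lies in $Y$. Otherwise it contains points $m,a,b,c$, in this cyclic order, with $m\notin Y$ and $a,b,c\in Y$. Let $\Pi$ be its plane. Let $\ell$ be an affine function, nonconstant on $\Pi$, that vanishes at one point of the circle between $a$ and $b$ and at one between $b$ and $c$. Take
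$$P=1-\|x\|^2+\operatorname{dist}(x,\Pi)^2,\qquad Q=\ell^2 .$$
Then $a,b,c$ lie in three different components of $\{x\in Z:0<Q(x)\}$, contrary to Lemma 1.

For $n\ge2$, project stereographically from a point of $Y$. By the claim, the image of the rest of $Y$ contains the line through any two of its points, so it is an affine subspace. Since $Y$ spans $\mathbb R^n$, it follows that $Y$ is the whole sphere. For $n=1$ this is immediate.

Suppose now that $K$ contains a point $a$ of the open ball and misses another such point $m$. The line through them meets the sphere at points $b$ and $c$, in the order $b,m,a,c$. Let $P$ be the squared distance to this line. Let $Q$ be the squared distance to a point strictly between $a$ and $c$. Then $b,a,c$ again lie in three different components. Hence $K$ is the sphere or the ball. □

## 7. Conclusion

We asked whether uniqueness of the local non-global minimizer, required for every quadratic, forces hidden convexity. For finite convex regularizers of superquadratic growth it does. The ellipsoids, the scalar multiplier and the semidefinite optimality condition of trust-region theory all follow from uniqueness, and uniqueness is equivalent to the transitivity of one explicit relation. Together with the examples of [12], this shows that uniqueness is strictly stronger than hidden convexity. The model (TRS-C) contains every polynomial case, but not the anisotropic regularizers of Example 1.

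Two questions remain. We treated finite regularizers and compact sets separately, and we have not classified general convex functions that take the value $+\infty$. We also do not know what structure is forced when two local non-global minimizers are allowed, as in [1].
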